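# A nested one-phase interior point method for problems that are convex in unknown coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-phase interior point method (IPM) of Hinder and Ye returns a first-order certificate of optimality, infeasibility or unboundedness. The first two certificates are global whenever the problem becomes convex after a smooth change of variables. We study the cost of finding a certificate when that change of variables is unknown. The hidden convex problem may be any program with locally stable Hessians, such as a linear, convex quadratically constrained or geometric program.

We give an IPM that handles $m$ constraints to accuracy $\epsilon$ in $\sqrt m\cdot 2^{O((\log\log (m/\epsilon))^2)}$ Newton steps, in any dimension. Previous bounds for these nonconvex problems were polynomial in $1/\epsilon$. The method repairs each Newton step by a recursive one-phase run whose number of barrier updates has no $\sqrt m$ factor. Its dependence on the accuracy is optimal up to the constant in the exponent: every algorithm needs $2^{\Omega((\log\log(1/\epsilon))^2)}$ evaluations, even when the hidden objective is a known quadratic. Without repairs, the one-phase method can take $\Omega(\epsilon^{-1/2})$ iterations on a hidden linear program in two variables.

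## 1 Introduction

This paper concerns the problem
$$
\min_{x} f(x)\quad\text{subject to}\quad a(x)\le 0, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^m$ are smooth and generally nonconvex. We suppose that the problem has *hidden convexity*: $f=F\circ\varphi$ and $a_i=A_i\circ\varphi$ for convex functions $F,A_i$ and a change of variables $\varphi$. An algorithm may evaluate $f$, $a$ and their derivatives, but it has no access to $\varphi$. Problems of this kind arise in control, reinforcement learning and revenue management [5, 6].

For linear programs, Renegar [16] showed that an IPM needs $O(\sqrt m\log(1/\epsilon))$ Newton steps. Nesterov and Nemirovskii [14] extended the bound to self-concordant barriers. Their theory is invariant under affine maps but not under nonlinear ones. Near a solution the region in which Newton's method can be trusted is very thin, and a slight bend is enough for a straight step to leave it. IPMs on manifolds [10] overcome this by moving along geodesics, which requires the geometry to be known.

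For nonconvex constraints, Wächter and Biegler [17] showed that direct adaptations of linear programming methods may not even converge. Their solver IPOPT therefore has a second phase that restores feasibility [18]. Hinder and Ye [8] showed that convergence does not require a second phase. Their method keeps $a(x)+s=\mu w$ for a fixed vector $w$, so that the infeasibility and the barrier parameter $\mu$ shrink together, and it terminates finitely. The same coupling controls the dual multipliers [7].

The complexity bounds we know of for such constraints are polynomial in $1/\epsilon$. Hinder and Ye [9] obtain $O(\epsilon^{-7/4})$ trust-region steps for a Fritz John point of a general smooth problem. Under hidden convexity, Fatkhullin, He, Lan and Wolf [6] reach a global solution with $\widetilde O(1/\epsilon)$ gradient evaluations, under weaker smoothness assumptions than ours.

The barrier subproblems of [8] depend on $x$ only through $f(x)$ and $a(x)$. A change of variables therefore preserves their central path. This raises the question of whether the iteration bounds of convex programming survive as well, and whether a single phase can attain them.

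We show that the bounds survive up to an overhead that grows more slowly than any power of $1/\epsilon$, and that an overhead of this type is unavoidable. Let $\kappa$ be the regularity constant in Assumption 1 below, and put
$$
\ell=\log_2(16\,m\kappa/\epsilon).
$$

1. A nested one-phase IPM finds a certificate in $\kappa^4\sqrt m\cdot 2^{\frac32(\log_2\ell)^2+O(\log \ell)}$ Newton steps, independently of $n$ (Theorem 1).
2. The practical algorithm of [8] can need $\Omega(\epsilon^{-1/2})$ iterations, which is exponential in $\ell$ (Proposition 1).
3. Every randomized algorithm needs $2^{(\frac12-o(1))(\log_2\ell)^2}$ evaluations, even with $m=1$, $\kappa=2$ and derivatives of all orders (Theorem 2).

The algorithm rests on one property of the one-phase path. If $w$ is the current slack vector, then increasing $\mu$ widens the feasible region without making the current point any less central. A Newton step of length $r$ misses its target by about $r^2$. We widen the region until it contains the trial point, and then narrow it again by a constant factor at a time. The Newton steps used in this repair have length about $r^2$ and miss by about $r^4$, so we repair them in the same way. The recursion ends after about $\log_2\ell$ levels.

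Several ingredients are borrowed. The coupling of shift and barrier parameter comes from [8], and our choice of shift is closely related to Polyak's modified barrier [15]. Correcting a step for curvature is a standard device [18]. Hessian stability comes from [1, 12]. Linear convergence through repeated minimization over small balls appears in [3, 4]. Our lower bound reveals coordinates one at a time, in the tradition of [2, 13]. Jarre [11] showed that a badly conditioned nonlinear change of variables can make descent methods exponentially slow on a quadratic. In our construction the change of variables is almost the identity, and the bound applies to all algorithms.

Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 gives the lower bounds. The longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $e$ for the all-ones vector. The matrix $S$ is diagonal with diagonal $s$, and $\nabla a$ is the Jacobian of $a$. Arithmetic is exact. Throughout, $m\ge1$ and $\epsilon\in(0,1)$.

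## 2 A nested one-phase algorithm

We scale the variables so that the starting point is the origin and (1) is posed on $X=\{x:\|x\|\le2\}$.

**Assumption 1.** There are an open convex set $U\subseteq\mathbb R^n$, a $C^2$ map $\varphi:X\to U$ and convex $C^2$ functions $F,A_1,\dots,A_m$ on $U$ with $f=F\circ\varphi$ and $a_i=A_i\circ\varphi$. For some $\kappa\ge1$ the following hold.

- (a) The norms of $D\varphi(x)$, $D\varphi(x)^{-1}$ and $D^2\varphi(x)$ are at most $\kappa$ on $X$.
- (b) Each $G\in\{F,A_1,\dots,A_m\}$ satisfies $\nabla^2G(u')\preceq2\nabla^2G(u)$ whenever $\|u'-u\|\le1/\kappa$.
- (c) The gradients and Hessians of $f$ and of each $a_i$ have norm at most one on $X$.

Part (b) holds for all linear and convex quadratic functions, however ill-conditioned. It also holds for exponential, logistic and log-sum-exp functions of linear forms with norm at most a small multiple of $\kappa$. Part (c) is a normalization: dividing the functions by a constant $C$ adds $\log_2 C$ to $\ell$. We assume neither feasibility nor a constraint qualification. Of the objects in Assumption 1, the algorithm uses only $\kappa$.

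The algorithm also uses a small absolute constant $\delta>0$, which is fixed by the analysis.

### 2.1 Direction computation

A *subproblem of radius $r$* is a function that, up to an additive constant, has the form
$$
\psi(x)=t f(x)-\sum_i\log\big(b_i-a_i(x)\big)+\frac{\|x-c\|^2}{2r^2}, \tag{2}
$$
where $t\ge0$. Its slack vector is always computed nonlinearly, as $s=b-a(x)$. Given a positive definite matrix $\mathcal M$, we form the damped Newton direction and the trial point
$$
d=-\tfrac16\mathcal M^{-1}\nabla\psi(x),\qquad p=x+d. \tag{3}
$$
A change of variables alters a Hessian by a term proportional to the gradient. For this reason, $\mathcal M$ will always be the Hessian of a subproblem whose gradient at $x$ is suitably bounded.

### 2.2 Updating the iterates

If $\varphi$ were known, we would move to $\varphi^{-1}(\varphi(x)+D\varphi(x)d)$. The trial point is within $O(r^2)$ of this target. The error is harmless when $\|\mathcal M\|\le r^{-4}$. Otherwise $p$ may even violate the constraints, and we repair it using the functions
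$$
\psi_\mu(x')=\frac1\mu\Big(tf(x')+\frac{\|x'-c\|^2}{2r^2}\Big)-\sum_i\log\big(\mu s_i+a_i(x)-a_i(x')\big)+\frac{\|x'-p\|^2}{2r^4},\qquad\mu\ge1. \tag{4}
$$
Here $x$, $p$ and $s=b-a(x)$ are held fixed.

Apart from its last term, $\mu\psi_\mu$ is a one-phase barrier function for the constraints $a(x')\le a(x)$, with barrier parameter $\mu$ and shift $\mu s$. At $\mu=1$ we recover $\psi$ plus the last term. Combining the two quadratics shows that $\psi_\mu$ is again a subproblem. Its radius lies in $[r^2/2,r^2]$, and its center lies on the segment from $c$ to $p$.

**Algorithm 1:** $\mathrm{Center}(\psi,x,\mathcal M)$, for a subproblem $\psi$ of radius $r$.

- **A.1** Compute $p$ from (3).
- **A.2** If $\|\mathcal M\|\le r^{-4}$, set $x\leftarrow p$. Otherwise set $x\leftarrow\mathrm{Restore}(\psi,x,p,\|\mathcal M\|)$.
- **A.3** If $\|\nabla\psi(x)\|\le r$, return $x$. Otherwise set $\mathcal M\leftarrow\nabla^2\psi(x)$ and go to A.1.

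**Algorithm 2:** $\mathrm{Restore}(\psi,x,p,\mu)$.

- **A.1** Set $x'\leftarrow p$ and $\mathcal M'\leftarrow\nabla^2\psi_\mu(p)$.
- **A.2** Set $x'\leftarrow\mathrm{Center}(\psi_\mu,x',\mathcal M')$. If $\mu=1$, return $x'$.
- **A.3** Set $\mathcal M'\leftarrow\nabla^2\psi_\mu(x')$. Then set $\mu\leftarrow\max\{1,\mu/(1+\delta)\}$ and go to A.2.

A *Newton step* is one execution of (3), at any depth of the recursion. The work per Newton step is one Cholesky factorization, one matrix norm and $O(1)$ evaluations of the functions and their first two derivatives.

### 2.3 Termination criterion

We use versions of the three outcomes in [8]. The optimality criterion asks for $s,y\ge0$ with
$$
\|\nabla f(x)+\nabla a(x)^Ty\|\le\epsilon,\qquad s^Ty\le\epsilon,\qquad 0\le a(x)+s\le\epsilon e. \tag{5}
$$
These residuals are not scaled by $\|y\|$. The infeasibility criterion asks for $y\ge0$ with
$$
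a(x)^Ty>0,\qquad\|\nabla a(x)^Ty\|\le\epsilon\,a(x)^Ty. \tag{6}
$$
Put $a_0\equiv0$ and $v(x)=\max_{0\le i\le m}a_i(x)$. The unboundedness criterion is
$$
\|x\|\ge1,\qquad v(x)\le v(0)+\epsilon. \tag{7}
$$
It cannot hold if the variables are scaled so that this shifted feasible region lies in the open unit ball.

### 2.4 The algorithm

The outer algorithm reduces the merit function $\Phi=v+\eta f$ in stages. Its parameters are
$$
h=\frac{\delta}{4\kappa^2},\qquad r=\frac{\delta}{\sqrt{m+1}},\qquad K=\frac{8(m+1)}{r^4},\qquad\eta=\frac{\epsilon^2}{8},\qquad t_{\max}=\frac{2}{hr^2\eta\epsilon}.
$$
Each stage works near an anchor $\bar x$, where $\varphi$ is nearly affine. It uses variables $z=(\zeta,\xi)\in\mathbb R^n\times\mathbb R$, which represent a point, a shift and slacks:
$$
x=\bar x+h\zeta,\qquad\theta=v(\bar x)+K\xi,\qquad s_i=\theta-a_i(x)\quad(0\le i\le m).
$$
The stage follows the minimizers of
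$$
\Psi_t(z)=t\big(\theta+\eta f(x)\big)-\sum_{i=0}^m\log s_i+\frac{\|z\|^2}{2r^2}.
$$
This is a subproblem of radius $r$ in the variable $z$, with objective $\theta+\eta f(x)$ and constraint functions $a_i(x)-\theta$.

**Algorithm 3:** A nested one-phase IPM. Start with $\bar x=0$.

- **A.1** If $\|\bar x\|\ge1$, return $\bar x$ with status *unbounded*.
- **A.2** *New stage.* Set $z\leftarrow(0,r^3/2)$ and $t\leftarrow\sum_{i=0}^m1/s_i$.
- **A.3** While $\|z\|<1/2$ and $t<t_{\max}$, set in this order
$$\mathcal M\leftarrow\nabla^2\Psi_t(z),\qquad t\leftarrow(1+\delta^2r)t,\qquad z\leftarrow\mathrm{Center}(\Psi_t,z,\mathcal M).$$
- **A.4** If $t<t_{\max}$, set $\bar x\leftarrow x$ and go to A.1.
- **A.5** Set $y_i=1/(\eta t s_i)$ for $1\le i\le m$. Return $x$, $(s_1,\dots,s_m)$ and $y$. The status is *optimal* if $\theta\le\epsilon$ and *infeasible* otherwise.

## 3 Theoretical justification

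Section 3.1 shows that the certificates are global. Section 3.2 bounds the work needed to find one.

### 3.1 Meaning of the termination criterion

The next observation extends the convex argument of [8, Section 3.1].

**Observation 1.** *Suppose Assumption 1 holds, and let $L$ be a nonnegative combination of $f,a_1,\dots,a_m$. Then*
$$
L(x')\ge L(x)-4\kappa^2\|\nabla L(x)\|\qquad\text{for all }x,x'\in X. \tag{8}
$$
*In particular, (5) implies $f(x)\le f(x')+(1+4\kappa^2)\epsilon$ for every feasible $x'\in X$. If $4\kappa^2\epsilon<1$, then (6) implies that $X$ contains no feasible point.*

*Proof.* We have $L=G\circ\varphi$ with $G$ convex. Also $\|\nabla G(\varphi(x))\|\le\kappa\|\nabla L(x)\|$ and $\|\varphi(x')-\varphi(x)\|\le4\kappa$. The gradient inequality for $G$ gives (8). For (5), take $L=f+y^Ta$ and use $y^Ta(x)\ge-s^Ty\ge-\epsilon$. For (6), take $L=y^Ta$. ∎

### 3.2 Convergence proofs for Algorithm 3

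In estimates involving $\delta$, the notation $O(\cdot)$ hides absolute constants that do not depend on $\delta$. We choose $\delta$ small enough for the finitely many resulting inequalities to hold. Constants in iteration counts may depend on this choice.

We analyze Algorithms 1 and 2 under a local assumption, which we later verify for each stage.

**Assumption 2.** We have $f=F\circ\varphi$ and $a_i=A_i\circ\varphi$, where $\varphi$ is $C^2$ and $\varphi(0)=0$. On the ball of radius two, $\|D\varphi-I\|\le\delta$ and $\|D^2\varphi\|\le\delta$. Each $G\in\{F,A_1,\dots,A_m\}$ is convex and $C^2$ on $\mathcal V=\{u:\|u\|<3/2\}$, and $\nabla^2G(u')\preceq2\nabla^2G(u)$ for all $u,u'\in\mathcal V$.

By the contraction principle, $\varphi$ then has a $C^2$ inverse on $\mathcal V$. The inverse has Jacobian $I+O(\delta)$ and second derivative $O(\delta)$. We write $\hat g=g\circ\varphi^{-1}$ for a function $g$ expressed in the hidden coordinates.

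Let $\psi$ be a subproblem with $\|c\|\le1$. On the convex set $\mathcal D=\{u\in\mathcal V:A(u)<b\}$, the Hessian of $\hat\psi$ is $H(u)=W(u)+N(u)$, where
$$
W=t\nabla^2F+\sum_i\frac{\nabla^2A_i}{s_i}+\frac{I+O(\delta)}{r^2},\qquad N=\sum_i\frac{\nabla A_i\nabla A_i^T}{s_i^2}. \tag{9}
$$
Every term is positive semidefinite, and $H\succeq I/(2r^2)$. Define the local norm, the Newton decrement and the gap by
$$
\|k\|_u=\sqrt{k^TH(u)k},\qquad\nu(u)=\|H(u)^{-1/2}\nabla\hat\psi(u)\|,\qquad\operatorname{gap}(u)=\hat\psi(u)-\inf_{\mathcal D}\hat\psi.
$$

We call $\mathcal M$ *accurate at $x$* if $\frac12\mathcal M\preceq J^TH(\varphi(x))J\preceq2\mathcal M$, where $J=D\varphi(x)$.

**Lemma 1.** *Suppose Assumption 2 holds, $\|c\|\le1$ and $u\in\mathcal D$.*

*(a) Let $u'\in\mathcal V$ and $\alpha=\|u'-u\|_u\le10^{-2}$. Then $u'\in\mathcal D$. If $s,s'$ are the slacks at $u,u'$, then*
$$
\|S^{-1}(s'-s)\|\le2\alpha,\qquad\tfrac13H(u)\preceq H(u')\preceq3H(u),\qquad\nu(u')\le2\nu(u)+6\alpha.
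$$

*(b) Let $r\le\delta$, $\|u\|\le5/4$ and $\nu(u)\le10^{-3}$. Then $\hat\psi$ has a unique minimizer $u^*$, with $\|u^*-u\|_u\le6\nu(u)$ and $\operatorname{gap}(u)\le\frac32\nu(u)^2$. Every $u'\in\mathcal D$ with $\operatorname{gap}(u')\le10^{-6}$ satisfies*
$$
\|u'-u^*\|_{u^*}\le\sqrt{6\operatorname{gap}(u')},\qquad\nu(u')\le15\sqrt{\operatorname{gap}(u')}.
$$

*(c) If $u=\varphi(x)$ and $\|\nabla\psi(x)\|\le r^{-2}$, then $\nabla^2\psi(x)$ and $J^TH(u)J$ agree within a factor $1+O(\delta)$ in the semidefinite order.*

Appendix A.1 contains the proof.

#### 3.2.1 Convergence of restoration and centering

A call $\mathrm{Center}(\psi,x,\mathcal M)$ is *ready* if
$$
r\le\delta,\quad\|c\|\le1,\quad\|x\|\le1-r,\quad\varphi(x)\in\mathcal D,\quad\nu(\varphi(x))\le\delta,\quad\mathcal M\text{ is accurate at }x.
$$
A call *returns properly* if its output lies in the unit ball and has positive slacks. The iterations of a ready call will satisfy the slightly weaker conditions
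$$
r\le\delta,\quad\|c\|\le1,\quad\|x\|\le1-\tfrac r2,\quad\varphi(x)\in\mathcal D,\quad\nu(\varphi(x))\le22\delta,\quad\mathcal M\text{ is accurate at }x. \tag{10}
$$

The next lemma is the key step. It permits $\mu$ to fall by a constant factor at each update, whatever the number of constraints. With the usual factor $1-O(1/\sqrt m)$, every level of the recursion would cost another $\sqrt m$.

**Lemma 2.** *Suppose Assumption 2 and (10) hold at an iteration of Center with $\|\mathcal M\|>r^{-4}$. Consider a call to Center made by the resulting run of Restore. If the earlier calls in that run returned properly, then this call is ready and its matrix has norm $O(\|\mathcal M\|)$.*

**Lemma 3.** *Suppose Assumption 2 and (10) hold at an iteration of Center, and that all calls made during the iteration return properly. Let $\Gamma=\operatorname{gap}(\varphi(x))$. Then the next iterate $x^+$ satisfies $\varphi(x^+)\in\mathcal D$ and*
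$$
\operatorname{gap}(\varphi(x^+))\le0.99\,\Gamma+O(r^8),\qquad\|\nabla\psi(x^+)\|=O\big(r^{-2}\sqrt\Gamma+r^2\big).
$$

The proofs are in Appendices A.3 and A.4. Together these lemmas bound the whole recursion.

**Corollary 1.** *Suppose Assumption 2 holds. Consider a ready call with radius $r_0$ and matrix $\mathcal M_0$, and let $\bar\ell\ge\max\{4,\log_2(1/r_0),\log_2\|\mathcal M_0\|\}$. The call returns properly after at most $2^{\frac32(\log_2\bar\ell)^2+O(\log\bar\ell)}$ Newton steps. The depth of the recursion is at most $\log_2\bar\ell+O(1)$.*

*Proof.* First consider any ready call of radius $r$ whose completed subcalls have returned properly. Its initial gap is at most $2\delta^2$ by Lemma 1(b).

Suppose an iteration satisfies (10) and has gap at most $2\delta^2$. By Lemma 3, the next gap is also at most $2\delta^2$, and the next gradient has norm at most $r^{-2}$. By Lemma 1, the next iterate has decrement at most $22\delta$, lies within $O(\delta r)$ of the initial point, and receives an accurate matrix. So (10) persists.

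Comparing each Hessian with $H(u^*)$ shows that all matrices in the call have norm at most a constant times that of the first. After $O(\log(1/r))$ iterations the gap is at most $r^7$. The next gradient then has norm $O(r^{3/2})\le r$, and the call returns properly.

By Lemma 2 and induction over the execution, every call in the recursion is ready, and every call that returns does so properly.

It remains to bound the recursion tree. At depth $j$ the radius satisfies $(r_0/2)^{2^j}\le r\le r_0^{2^j}$, and the matrices have norm at most $C^{j+1}2^{\bar\ell}$ for an absolute constant $C$. A call at depth $j$ therefore has subcalls only if
$$
2^{j+2}\log_2(1/r_0)<\bar\ell+(j+1)\log_2C.
$$
Hence the greatest depth $k$ satisfies $2^k\log_2(1/r_0)=O(\bar\ell)$, and $k\le\log_2\bar\ell+O(1)$.

A call at depth $j$ has $O(2^{j-k}\bar\ell)$ iterations. Each iteration makes $O(\bar\ell)$ calls, because Restore reduces $\mu$ geometrically from $\|\mathcal M\|$ to one. The total number of Newton steps is at most
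$$
(k+1)\,O(\bar\ell)^k\prod_{j=0}^kO(2^{j-k}\bar\ell)\le2^{\,2k\log_2\bar\ell-k^2/2+O(\log\bar\ell)}\le2^{\frac32(\log_2\bar\ell)^2+O(\log\bar\ell)}.\qquad∎
$$

#### 3.2.2 Convergence of the stages

**Lemma 4.** *Suppose Assumption 1 holds, and let $\Phi^*=\min_X\Phi$.*

*(a) Each stage of Algorithm 3 satisfies Assumption 2 in the variable $z$. It makes $O(\sqrt m\,\ell)$ calls to Center. These calls are ready, and their matrices have norm at most $2^{O(\ell)}$.*

*(b) If a stage ends at $x$ with $t<t_{\max}$, then*
$$
\Phi(\bar x)-\Phi(x)\ge\frac1{9r^2t},\qquad\Phi(x)-\Phi^*\le\frac{13\kappa^2}{hr^2t}.
$$

*(c) If a stage ends with $t\ge t_{\max}$, then the output satisfies (5) or (6), according to its status.*

Appendix A.5 contains the proof.

#### 3.2.3 Main result

**Theorem 1.** *Suppose Assumption 1 holds. Algorithm 3 returns a point satisfying (5), (6) or (7) after at most*
$$
\kappa^4\sqrt m\cdot2^{\frac32(\log_2\ell)^2+O(\log\ell)}
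$$
*Newton steps, where $\ell=\log_2(16m\kappa/\epsilon)$. The implied constant is absolute.*

*Proof.* By Lemma 4(b), a stage that moves the anchor satisfies
$$
\Phi(x)-\Phi^*\le\frac{117\kappa^2}{h}\big(\Phi(\bar x)-\Phi(x)\big).
$$
It therefore multiplies $\Phi(\bar x)-\Phi^*$ by at most $1-\Omega(\kappa^{-4})$. Such a stage can occur only while $\Phi(\bar x)-\Phi^*\ge1/t_{\max}$. Since $\Phi(0)-\Phi^*\le4$, there are $O(\kappa^4\ell)$ stages. Lemma 4(a) and Corollary 1 now give the bound on Newton steps.

An output from line A.5 is correct by Lemma 4(c). An output from line A.1 has $\Phi(\bar x)\le\Phi(0)$, so $v(\bar x)\le v(0)+2\eta$, which gives (7). ∎

For example, if $\kappa$ is fixed and $1/\epsilon$ is polynomial or quasi-polynomial in $m$, then the bound is $m^{1/2+o(1)}$.

## 4 Lower bounds

### 4.1 A single phase can be exponentially slow

For $\gamma\in(0,1)$, consider
$$
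\min\ -x_1\quad\text{subject to}\quad\gamma x_1\le0,\quad x_2-x_1^2\le0,\quad x_1^2-x_2\le0,\quad-x_1-\tfrac12\le0. \tag{11}
$$
This is a linear program in the variables $(x_1,x_2-x_1^2)$. After a constant rescaling of the functions, it satisfies Assumption 1 with an absolute constant $\kappa$.

Fix $\beta\in(0,1)$ and $C\ge1$. We consider methods with three properties.

1. The iterates satisfy $a(x)+s=\mu e$, $s,y>0$ and $s_iy_i\le\mu/\beta$, and $\mu$ never increases.
2. The parameter $\mu$ decreases only from iterates with $\|\nabla f(x)+\nabla a(x)^Ty\|_\infty\le C\mu(1+\|y\|_\infty)$.
3. Each step respects the linearized constraints: $a(x)+\nabla a(x)(x^+-x)\le\mu^+e$.

On (11), the practical algorithm of [8] with $w=e$ has all three. The first is its basic invariant. The second follows from its criterion for aggressive steps, and the third from its fraction-to-boundary rule.

**Proposition 1.** *Let $\gamma\le\beta$, $\mu^0=\gamma/(20C)$ and $\epsilon=\mu^0/2$. Started with $\mu=\mu^0$ on (11), a method with properties 1–3 needs $\Omega(\epsilon^{-1/2})$ iterations to reach $\|a(x)+s\|_\infty\le\epsilon$. The constant depends only on $\beta$ and $C$.*

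*Proof.* Consider an iterate from which $\mu$ decreases, and let $R$ be the residual norm in property 2. Property 1 gives $|x_1|\le1$. The two components of the residual then give
$$
|y_2-y_3|\le R,\qquad1+y_4\le\gamma y_1+3R.
$$
Since $s_2+s_3=2\mu$, we have $\min\{y_2,y_3\}\le1/\beta$. Therefore $\|y\|_\infty\le y_1+1/\beta+3R$.

Property 2 gives $20R\le\gamma(1+\|y\|_\infty)$, so $17R\le\gamma y_1+2$. Substituting this into $1\le\gamma y_1+3R$ yields $\gamma y_1\ge1/2$. Hence $s_1\le2\gamma\mu/\beta$.

At $x^+$, both $x_2-x_1^2$ and its linearization about $x$ have absolute value at most $\mu$. They differ by $(x_1^+-x_1)^2$, so $|x_1^+-x_1|\le\sqrt{2\mu}$. It follows that
$$
\mu^+>\gamma x_1^+\ge\mu-s_1-\gamma\sqrt{2\mu}\ge\mu-O(\gamma^{3/2}).
$$
Halving $\mu^0$ therefore takes $\Omega(\gamma^{-1/2})$ iterations. ∎

### 4.2 No algorithm is polynomial in $\log(1/\epsilon)$

In the next theorem, an *evaluation* at $x\in X$ returns the values of $f$ and $a$ together with their derivatives of every order. Computation between evaluations is unrestricted.

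**Theorem 2.** *For every sufficiently small $\epsilon$ there is a distribution over $C^\infty$ problems satisfying Assumption 1, with $m=1$, $\kappa=2$ and $n\le\log_2(1/\epsilon)$, that has the following properties.*

*(a) The constraint is $a(x)=(\|x\|^2-\frac14)/4$. The hidden objective $F$ is a positive definite diagonal quadratic form that depends only on $\epsilon$.*

*(b) Any randomized algorithm that satisfies (5), (6) or (7) with probability greater than $1/2$ must be allowed at least*
$$
2^{(\frac12-o(1))(\log_2\log_2(1/\epsilon))^2}
$$
*evaluations. The same bound holds for finding a point whose objective value is within $\epsilon$ of the minimum.*

Appendix B contains the proof. The idea is to divide the coordinates into blocks. The correct value of a coordinate is visible only when all later coordinates are already correct. Correcting a coordinate moves the correct values in every later block unpredictably, so those blocks must be solved again. A move of length $r$ can create unpredictable changes of size about $r^2$ without making $D^2\varphi$ large. This leaves room for about $\log_2\log(1/\epsilon)$ blocks, and their costs multiply.

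## 5 Conclusion and open directions

For fixed $m$ and fixed $\kappa\ge2$, Theorems 1 and 2 show that the dimension-independent evaluation complexity under Assumption 1 is $2^{\Theta((\log\log(1/\epsilon))^2)}$. Reducing infeasibility at the rate of the barrier parameter was introduced in [8] to avoid a restoration phase. The same rule gives a restoration phase cheap enough to be nested.

The constant in the exponent lies between $1/2$ and $3/2$, and we have not determined it. We do not claim that the factors $\sqrt m$ and $\kappa^4$ are necessary. The lower bound lets the dimension grow with $\log(1/\epsilon)$ and controls only two derivatives of $\varphi$, so it does not cover uniformly analytic changes of variables.

Finally, Algorithm 3 is a theoretical method. Its constants are conservative, and its outer loop uses a penalty function. It would be useful to know whether one or two levels of the repair (4) help a practical one-phase solver.

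## References

1. F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4, 2010.
2. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.
3. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
4. C. Criscitiello, D. Martínez-Rubio and N. Boumal. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? arXiv:2307.12743.
5. I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
6. I. Fatkhullin, N. He, G. Lan and F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626.
7. G. Haeser, O. Hinder and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. arXiv:1707.07327.
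8. O. Hinder and Y. Ye. A one-phase interior point method for nonconvex optimization. arXiv:1801.03072.
9. O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404.
10. H. Hirai, H. Nieuwboer and M. Walter. Interior-point methods on manifolds: theory and applications. arXiv:2303.04771.
11. F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software* 28, 2013.
12. S. P. Karimireddy, S. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.
13. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
15. R. Polyak. Modified barrier functions (theory and methods). *Mathematical Programming* 54, 1992.
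16. J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming* 40, 1988.
17. A. Wächter and L. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming* 88, 2000.
18. A. Wächter and L. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming* 106, 2006.

## Appendix A. Convergence proofs for Algorithm 3

The *dual norm* of a vector $g$ at $u$ is $\|H(u)^{-1/2}g\|$. We use two consequences of (9) repeatedly:

- The dual norm of $g$ is at most $\sqrt2\,r\|g\|$, because $H\succeq I/(2r^2)$.
- The dual norm of $\sum_i\omega_i\nabla A_i/s_i$ is at most $\|\omega\|$, because $H\succeq N$.

### A.1 Proof of Lemma 1

*(a)* Let $\Delta=u'-u$ and $Q_i=\nabla^2A_i(u)$. Taylor's theorem gives $s_i-s_i'=\nabla A_i(u)^T\Delta+E_i$ with $0\le E_i\le\Delta^TQ_i\Delta$. By (9), $\|S^{-1}\nabla A(u)\Delta\|\le\alpha$ and $\sum_iE_i/s_i\le\alpha^2$. This proves the slack bound and shows that $u'\in\mathcal D$.

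For any vector $k$, Hessian stability and the Cauchy–Schwarz inequality give
$$
|(\nabla A_i(u')-\nabla A_i(u))^Tk|^2\le4(\Delta^TQ_i\Delta)(k^TQ_ik).
$$
Dividing by $s_i^2$ and summing gives $\|S^{-1}(\nabla A(u')-\nabla A(u))k\|\le2\alpha\|k\|_u$.

Now evaluate the derivatives in (9) at $u'$ while keeping the old slacks. This changes $k^TWk$ by at most a factor two, and changes $k^TNk$ by at most $5\alpha\|k\|_u^2$. Replacing $s$ by $s'$ then multiplies each term by a factor between $(1+2\alpha)^{-2}$ and $(1-2\alpha)^{-2}$. Since $\alpha\le10^{-2}$, the Hessian comparison follows.

The comparison holds along the whole segment from $u$ to $u'$. Integrating once gives $\nu(u')\le\sqrt3\,(\nu(u)+3\alpha)$, which proves the last claim. Integrating twice gives
$$
\tfrac16\alpha^2\le\hat\psi(u')-\hat\psi(u)-\nabla\hat\psi(u)^T\Delta\le\tfrac32\alpha^2. \tag{12}
$$

*(b)* The ellipsoid $\|u'-u\|_u\le10^{-2}$ lies in $\mathcal V$, and hence in $\mathcal D$. On it, (12) gives $\hat\psi(u')-\hat\psi(u)\ge-\nu(u)\alpha+\alpha^2/6$. This is positive when $\alpha>6\nu(u)$, and it is never less than $-\frac32\nu(u)^2$. So the ellipsoid contains an interior minimizer $u^*$ with the stated bounds. By strict convexity it is the unique minimizer on $\mathcal D$.

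The corresponding ellipsoid about $u^*$ also lies in $\mathcal V$. By (12), the gap is at least $10^{-4}/6$ on its boundary. By convexity the same holds outside it. A point with gap at most $10^{-6}$ therefore lies inside, and the remaining claims follow from (12) and part (a) applied at $u^*$.

*(c)* The chain rule gives
$$
\nabla^2\psi(x)=J^TH(u)J+\sum_k\partial_k\hat\psi(u)\,\nabla^2\varphi_k(x).
$$
The sum has norm at most $\delta\|\nabla\hat\psi(u)\|=O(\delta r^{-2})$, while $J^TH(u)J\succeq I/(3r^2)$. ∎

### A.2 The step in the hidden coordinates

Assume (10). Write $u=\varphi(x)$, $J=D\varphi(x)$, $g=\nabla\hat\psi(u)$, $H=H(u)$, $\nu=\nu(u)$ and $\Gamma=\operatorname{gap}(u)$. By Lemma 1(b), $\Gamma\le\frac32\nu^2=O(\delta^2)$ and $\nu^2=O(\Gamma)$. Define the target $u^+=u+Jd$.

The matrix $B=J^{-T}\mathcal MJ^{-1}$ is within a factor two of $H$, and $Jd=-\frac16B^{-1}g$. Let $q=g^TB^{-1}g$. Then $\nu^2/2\le q\le2\nu^2$ and $\|Jd\|_u^2\le q/18$. By (12),
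$$
\hat\psi(u^+)-\hat\psi(u)\le-\frac q6+\frac q{12}\le-\frac{\nu^2}{24}\le-\frac\Gamma{36}.
$$
Thus
$$
\operatorname{gap}(u^+)\le\tfrac{35}{36}\Gamma,\qquad\|u^+-u\|_u=O(\sqrt\Gamma),\qquad\|d\|=O(r\sqrt\Gamma). \tag{13}
$$
Taylor's theorem for $\varphi$ gives
$$
\|\varphi(p)-u^+\|=O(\delta r^2\Gamma),\qquad\|p-\varphi^{-1}(u^+)\|=O(\delta r^2\Gamma). \tag{14}
$$
In particular, $\|p\|\le1-r/3$ and $\|u^+\|\le5/4$.

### A.3 Proof of Lemma 2

Each $\psi_\mu$ has radius at most $r^2$, and its center lies in the unit ball. Write $\psi_\mu=R_\mu+P$, where $P(x')=\|x'-p\|^2/(2r^4)$. The function $R_\mu$ is itself a subproblem, so Lemma 1(a) applies to it.

**Widening the region preserves centrality.** The slack of $R_\mu$ at $x$ is $\mu s$. Therefore
$$
\nabla\hat R_\mu(u)=\frac g\mu,\qquad H_\mu:=\nabla^2\hat R_\mu(u)=\frac{W(u)}\mu+\frac{N(u)}{\mu^2},\qquad\frac H{\mu^2}\preceq H_\mu\preceq\frac H\mu. \tag{15}
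$$
For every $\mu\ge1$, the decrement of $\hat R_\mu$ at $u$ is thus at most $\nu=O(\delta)$.

**The first call.** Here $\mu=\|\mathcal M\|$, so $\|H_\mu\|=O(1)$. By (13), $\varphi(p)-u$ has $H_\mu$-norm $O(\delta r)$. By Lemma 1(a), $p$ has positive slacks, and $\hat R_\mu$ has Hessian $O(1)$ and decrement $O(\delta)$ at $\varphi(p)$.

Since $\nabla P(p)=0$, it follows that $\|\nabla\psi_\mu(p)\|=O(\delta)$. So $\hat\psi_\mu$ has decrement $O(\delta r^2)\le\delta$ at $\varphi(p)$. The matrix $\mathcal M'$ is accurate by Lemma 1(c), and its norm is $O(r^{-4})=O(\|\mathcal M\|)$. Finally $\|p\|\le1-r^2$, so the call is ready.

**The output of each call stays near the target.** Fix $\mu\ge1$. By (13) and (15), $u^+-u$ has $H_\mu$-norm $O(\delta)$. By Lemma 1(a), $\hat R_\mu$ has decrement $O(\delta)$ at $u^+$. By (14), $\nabla\hat P(u^+)$ has dual norm $O(\delta\Gamma)$ with respect to $\hat\psi_\mu$. Hence $\hat\psi_\mu$ has decrement $O(\delta)$ at $u^+$.

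Let $x'$ be a proper output of the call for $\psi_\mu$, and let $u'=\varphi(x')$. The stopping test shows that $\hat\psi_\mu$ has decrement $O(r^4)$ at $u'$. By Lemma 1(b), both $u^+$ and $u'$ are within $O(\delta)$ of the unique minimizer of $\hat\psi_\mu$ in their local norms. By Lemma 1(a), $u'-u^+$ then has norm $O(\delta)$ with respect to
$$
\nabla^2\hat\psi_\mu(u^+)\succeq\tfrac13H_\mu+\frac I{2r^4}.
$$
It follows that $u'-u$ has $H_\mu$-norm $O(\delta)$ and that $\|x'-p\|=O(\delta r^2)$. In particular, $\|x'\|\le1-r^2$.

Applying Lemma 1(a) to $R_\mu$ once more, the slacks at $x'$ are
$$
s_i'=\mu s_i(1+\omega_i)\qquad\text{with}\qquad\|\omega\|=O(\delta), \tag{16}
$$
and $\nabla^2\hat\psi_\mu(u')\preceq3H_\mu+2r^{-4}I$.

**Reducing $\mu$.** The next parameter is $\mu/\tau$ for some $\tau\in(1,1+\delta]$. The new slacks at $x'$ are
$$
s_i''=\frac\mu\tau s_i(1+\tau\omega_i)=(1+O(\delta))\,s_i'>0.
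$$
Each term of the Hessian in the hidden coordinates therefore changes by a factor $1+O(\delta)$. By Lemma 1(c), $\mathcal M'=\nabla^2\psi_\mu(x')$ is accurate for the new subproblem. Its norm is $O(\|H_\mu\|+r^{-4})=O(\|\mathcal M\|)$.

Direct differentiation of (4) gives the following identity at $u'$:
$$
\nabla\hat\psi_{\mu/\tau}=\tau\nabla\hat\psi_\mu-(\tau-1)\nabla\hat P-(\tau-1)\sum_i\frac{\omega_i}{1+\omega_i}\,\frac{\nabla A_i}{s_i''}.
$$
The first term has dual norm $O(r^4)$. The second has dual norm $O(\delta^2)$, because $\|x'-p\|=O(\delta r^2)$. The third has dual norm $O(\delta^2)$ by (16). The new decrement is thus $O(\delta^2)\le\delta$, and the next call is ready. ∎

### A.4 Proof of Lemma 3

Suppose first that $\|\mathcal M\|\le r^{-4}$, so that $x^+=p$. Then $\|H\|=O(r^{-4})$, and (14) gives $\|\varphi(p)-u^+\|_u=O(\delta\Gamma)$. By Lemma 1(a), $\varphi(p)\in\mathcal D$ and $\nu(u^+)=O(\delta)$. From (12) and (13),
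$$
\operatorname{gap}(\varphi(p))\le\tfrac{35}{36}\Gamma+O(\delta^2\Gamma)\le0.99\,\Gamma.
$$
By Lemma 1(b), $\|\nabla\psi(p)\|=O(\|H\|^{1/2}\sqrt\Gamma)=O(r^{-2}\sqrt\Gamma)$.

Otherwise $x^+$ is the output of Center for $\psi_1=\psi+P$. So $\varphi(x^+)\in\mathcal D$ and $\|\nabla\psi_1(x^+)\|\le r^2$. The function $\hat\psi_1$ is strongly convex with modulus $1/(2r^4)$, which gives
$$
\psi_1(x^+)\le\hat\psi_1(u^+)+O(r^8).
$$
Using (13) and (14),
$$
\operatorname{gap}(\varphi(x^+))+\frac{\|x^+-p\|^2}{2r^4}\le\tfrac{35}{36}\Gamma+O(\delta^2\Gamma^2)+O(r^8)\le0.99\,\Gamma+O(r^8).
$$
This proves the gap bound. It also gives $\|x^+-p\|=O(r^2\sqrt\Gamma+r^6)$. Therefore
$$
\|\nabla\psi(x^+)\|\le r^2+r^{-4}\|x^+-p\|=O\big(r^{-2}\sqrt\Gamma+r^2\big).\qquad∎
$$

### A.5 Proof of Lemma 4

**The stage satisfies Assumption 2.** Use the map
$$
\tilde\varphi(\zeta,\xi)=\Big(h^{-1}D\varphi(\bar x)^{-1}\big(\varphi(\bar x+h\zeta)-\varphi(\bar x)\big),\ \xi\Big).
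$$
For $\|z\|\le2$ the point $x$ lies in $X$. On this ball, $\|D^2\tilde\varphi\|\le\kappa^2h$ and $\|D\tilde\varphi-I\|\le2\kappa^2h$, and both bounds are at most $\delta$.

In the coordinates $\tilde\varphi$, the objective and constraints of the stage come from $\eta F$ and the $A_i$ by an affine substitution and the addition of affine terms. They are therefore convex. The points $\varphi(x)$ involved are within $4h\kappa\le1/\kappa$ of each other, which gives Hessian stability.

**Centered points.** Call $(z,t)$ *centered* if its slacks are positive, $\|z\|\le1$ and $\|\nabla\Psi_t(z)\|\le r$.

The initial pair is centered. Its smallest slack is $Kr^3/2=4(m+1)/r$, so
$$
\frac r{4(m+1)}\le t\le\frac r4.
$$
The $\zeta$-component of the gradient has norm at most $2t\le r/2$. By the choice of $t$, the $\xi$-component equals $\xi/r^2=r/2$.

At any centered pair of the stage, put $\lambda_i=1/(ts_i)$ and
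$$
L(x',\theta')=\theta'+\eta f(x')+\sum_{i=0}^m\lambda_i\big(a_i(x')-\theta'\big).
$$
Then $t\nabla_zL=\nabla\Psi_t(z)-z/r^2$ has norm at most $2/r^2$. In the original variables this says
$$
\Big\|\eta\nabla f(x)+\sum_i\lambda_i\nabla a_i(x)\Big\|\le\frac2{hr^2t},\qquad\Big|1-\sum_{i=0}^m\lambda_i\Big|\le\frac2{Kr^2t}\le r. \tag{17}
$$
We also have
$$
L(x,\theta)\ge\Phi(x)-\frac{m+1}t,\qquad L(x',v(x'))\le\Phi(x')\quad\text{for all }x'\in X. \tag{18}
$$

**Part (a).** Consider a centered pair with $\|z\|<1/2$ and $t<t_{\max}$, and work in the hidden coordinates. The gradient of $\hat\Psi_t$ has dual norm $O(r^2)$. The barrier term contributes at most $\sqrt{m+1}$ to this norm, and the quadratic term contributes $O(1/r)$. So the gradient of the term $t(\theta+\eta f)$ has dual norm $O(1/r)$.

Multiplying $t$ by $1+\delta^2r$ therefore leaves a decrement of $O(\delta^2)$. It changes the hidden Hessian by a factor of at most $1+\delta$. Together with Lemma 1(c), this shows that the call is ready. By Corollary 1 its output is centered, so the argument repeats.

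By (17), $\sum_i1/s_i\le2t$. Assumption 1(c) then gives $\|\nabla^2\Psi_t(z)\|=O(K^2t_{\max}^2)=2^{O(\ell)}$. The parameter $t$ starts at or above $r/(4(m+1))$, so it reaches $t_{\max}$ within $O(\ell/r)=O(\sqrt m\,\ell)$ calls.

**Part (b).** The stage ends at a centered pair with $\|z\|\ge1/2$. Regard $tL+\|z'\|^2/(2r^2)$ as a function of $z'$. It is convex in the hidden coordinates, and its gradient at $z$ is $\nabla\Psi_t(z)$. Its value at $z'=0$ is therefore at least its value at $z$ minus $O(r)$. The point $z'=0$ represents $(\bar x,v(\bar x))$. By (18) and $m+1=\delta^2/r^2$,
$$
t\big(\Phi(\bar x)-\Phi(x)\big)\ge\frac1{8r^2}-(m+1)-O(r)\ge\frac1{9r^2}.
$$

Next let $x'$ minimize $\Phi$ on $X$. We have $|v(x')-\theta|\le4+K\le2K$. The function $L$ is affine in its second argument, so (8), (17) and (18) give
$$
\Phi(x)-\Phi^*\le\frac{m+1}t+\frac{8\kappa^2}{hr^2t}+\frac4{r^2t}\le\frac{13\kappa^2}{hr^2t}.
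$$

**Part (c).** The output has $y_i=\lambda_i/\eta$ and $a(x)+s=\theta e$, with $\theta=s_0>0$. By (17) and $t\ge t_{\max}$,
$$
\|\nabla f(x)+\nabla a(x)^Ty\|\le\epsilon,\qquad s^Ty=\frac m{\eta t}\le\epsilon.
$$
If $\theta\le\epsilon$, this is (5).

Otherwise $\lambda_0=1/(t\theta)\le1/4$, so $\sum_{i\ge1}\lambda_i\ge1/2$ by (17). Then
$$
a(x)^Ty=\theta\,e^Ty-s^Ty\ge\frac\epsilon{2\eta}-\epsilon\ge\frac2\epsilon,\qquad\|\nabla a(x)^Ty\|\le1+\epsilon\le2,
$$
which gives (6). ∎

## Appendix B. Proof of Theorem 2

### B.1 Construction

Let $J$ be a large integer. Divide the coordinates into consecutive blocks $1,\dots,J$ of sizes $n_j=2^{J-j}$, and put
$$
n=\sum_jn_j=2^J-1,\qquad T=\prod_jn_j=2^{J(J-1)/2}.
$$
Every fixed power of $n$ is $o(T)$. Starting from $\tau_0=1$, define a cell width, an amplitude and a tolerance for each block:
$$
\sigma_j=\tau_{j-1}/T,\qquad\alpha_j=\sigma_j^2/T,\qquad\tau_j=\alpha_j/T^3.
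$$
Thus $\tau_j=T^{-6(2^j-1)}$. We write $j(k)$ for the block containing coordinate $k$. The vectors $x_{<j}$ and $x_{\le j}$ consist of the coordinates in the indicated blocks.

**Random offsets.** For $j\ge2$, consider $n+1$ grids of open cubes of side $\sigma_j$ in the space of $x_{<j}$. Grid $l$ is translated by $l\sigma_je/(n+1)$, for $l=0,\dots,n$.

A given coordinate of a point is closer than $\sigma_j/(2n+2)$ to the walls of at most one grid. There are fewer coordinates than grids. So every point lies in some cube at distance at least $\sigma_j/(2n+2)$ from its boundary.

For each cube $Q$, choose a smooth product cutoff $\omega_Q$ with values in $[0,1]$ and compact support in $Q$. We require it to equal one at distance at least $\sigma_j/(2n+2)$ from the boundary, and to have first and second derivatives bounded by $n^{O(1)}/\sigma_j^2$.

For $k$ in block $j$, define
$$
b_k(x)=\alpha_j\sum_Q\xi_{k,Q}\,\omega_Q(x_{<j}),\qquad z_k(x)=x_k-b_k(x),
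$$
where the $\xi_{k,Q}$ are independent and uniform on $[0,1]$. For $j=1$ we use a single cube, with $\omega_Q\equiv1$.

At most $n+1$ cubes contain any point. Hence $b_k$ and its first two derivatives are bounded by $n^{O(1)}/T$. The map $x\mapsto z(x)$ is therefore within $o(1)$ of the identity in $C^2$, and each $z_k$ is 2-Lipschitz for $\|\cdot\|_\infty$. The map is triangular, so it has a zero $x^*$, and $\|x^*\|=o(1)$.

**The objective.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that has compact support in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. Define weights by
$$
\beta_n=1/100,\qquad\beta_{k-1}=\tau_{j(k)}^6\,\beta_k\quad(1\le k\le n).
$$
Set $q_0=0$ and
$$
q_k(z)=\beta_kz_k^2+\chi(z_k/\tau_{j(k)})\,q_{k-1}(z),\qquad f(x)=q_n(z(x)).
$$

### B.2 Verification of Assumption 1

We work on $\|z\|\le5$ and write $\tau=\tau_{j(k)}$. The $C^2$ norm of a function is the largest of the suprema of its absolute value, gradient norm and Hessian norm.

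By induction, $q_k$ has $C^2$ norm at most $26\beta_k$. Indeed, its first term has $C^2$ norm at most $25\beta_k$, and its second has $C^2$ norm $O(\tau^{-2}\beta_{k-1})=O(\tau^4\beta_k)$.

Define
$$
E_k(z)=\frac{1-\chi(z_k/\tau)}{z_k^2}\cdot\frac{q_{k-1}(z)}{\beta_k},\qquad u_k(z)=z_k\sqrt{1-E_k(z)},
$$
with $E_k=0$ near $z_k=0$. The two factors of $E_k$ have $C^2$ norms $O(\tau^{-4})$ and $O(\tau^6)$. So $u_k$ is smooth, and $u_k-z_k$ has $C^2$ norm $O(\tau^2)$.

By construction, $\beta_ku_k^2=q_k-q_{k-1}$. Summing over $k$ gives
$$
f=F\circ\varphi,\qquad F(u)=\sum_{k=1}^n\beta_ku_k^2,\qquad\varphi(x)=u(z(x)).
$$
The map $\varphi$ is within $o(1)$ of the identity in $C^2$ on the ball of radius four. It therefore has an inverse on $U=\{\|u\|<3\}$, and $U\supset\varphi(X)$. On $U$, the function $A=a\circ\varphi^{-1}$ has Hessian $\frac12I+o(1)$. This verifies parts (a) and (b) of Assumption 1 with $\kappa=2$. Part (c) follows from $26\beta_n<1/2$ and the formula for $a$.

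The point $x^*$ is feasible and has $f(x^*)=0$. For small $\epsilon$, criterion (6) is impossible by Observation 1. Criterion (7) is impossible because $a(x)\ge3/16$ when $\|x\|\ge1$. Criterion (5) implies $f(x)\le17\epsilon$.

Say that coordinate $k$ is *solved at $x$* if $|z_k(x)|<\tau_{j(k)}$. If $k$ is not solved at $x\in X$, then
$$
f(x)\ge\beta_ku_k^2\ge\beta_k\tau_{j(k)}^2/4\ge\beta_0.
$$
So when $17\epsilon<\beta_0$, a successful output must solve every coordinate. Moreover,
$$
\log_2(1/\beta_0)\le7+36\sum_jn_j2^j\log_2T=O(J^32^J).
$$
Given $\epsilon$, we may therefore choose $J=(1-o(1))\log_2\log_2(1/\epsilon)$ with $17\epsilon<\beta_0$ and $n\le\log_2(1/\epsilon)$.

We count the output as a final query. It remains to show that an algorithm with fewer than $T$ queries solves every coordinate with probability at most $1/2$.

### B.3 What an evaluation reveals

Condition on the algorithm's random choices, so that it is deterministic. A query $x$ *sees* coordinate $k$ if all coordinates after $k$ are solved at $x$.

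We give the algorithm a stronger oracle. At a query $x$, it goes through $k=n,n-1,\dots$ and reveals $\xi_{k,Q}$ for every cube $Q$ containing $x_{<j(k)}$. It stops after doing so for the first unsolved coordinate.

This information determines $f$ near $x$. Indeed, it determines $z_k$ near $x$ for each coordinate that $x$ sees. If the oracle stops at $k$, then $\chi(z_k/\tau_{j(k)})$ vanishes near $x$, so $z_1,\dots,z_{k-1}$ have no effect on $f$ there.

Let $k$ lie in block $j$. Call a query $x$ *fresh for $k$* if it sees $k$, and no earlier query $x'$ that saw $k$ has $\|x'_{<j}-x_{<j}\|_\infty\le\sigma_j$. For $j=1$, this means that $x$ is the first query to see $k$.

Suppose the oracle reaches coordinate $k$ at a query that is fresh for $k$. Choose a cube with $\omega_Q(x_{<j})=1$. The variable $\xi_{k,Q}$ has not yet been revealed. It is therefore uniform conditionally on everything revealed so far and on the other variables in $b_k(x)$. Hence
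$$
\Pr\big(|z_k(x)|\le7\tau_j\big)\le14\tau_j/\alpha_j=14/T^3.
$$
There are fewer than $nT$ pairs of a query and a coordinate. By a union bound, the following holds with probability at least $1/2$:
$$
|z_k(x)|>7\tau_{j(k)}\quad\text{whenever a query }x\text{ is fresh for }k. \tag{19}
$$

### B.4 Counting the queries

Suppose that (19) holds, that there are fewer than $T$ queries, and that the last query solves every coordinate. For $j=0,\dots,J$ we construct a set $\mathcal S_j$ of $n_1\cdots n_j$ queries with two properties.

1. Each query in $\mathcal S_j$ solves every coordinate in the blocks after $j$.
2. Distinct $x,x'\in\mathcal S_j$ satisfy $\|x_{\le j}-x'_{\le j}\|_\infty>3\tau_j$.

Let $\mathcal S_0$ consist of the last query. Given $\mathcal S_{j-1}$, take $x\in\mathcal S_{j-1}$ and a coordinate $k$ in block $j$. The query $x$ sees $k$. If it is not fresh for $k$, pass to an earlier query that saw $k$ and is within $\sigma_j$ of it in the blocks before $j$. After fewer than $T$ such moves we reach a query $x^{(k)}$ that is fresh for $k$, and
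$$
\|x^{(k)}_{<j}-x_{<j}\|_\infty\le T\sigma_j=\tau_{j-1}. \tag{20}
$$
Let $\mathcal S_j$ consist of all the queries $x^{(k)}$. Each sees a coordinate of block $j$, so property 1 holds.

For property 2, first take two queries $x^{(k)}$ and $x^{(k')}$ obtained from the same $x$, with $k<k'$. Coordinate $k'$ is solved at $x^{(k)}$, whereas $|z_{k'}(x^{(k')})|>7\tau_j$ by (19). The function $z_{k'}$ is 2-Lipschitz and depends only on the blocks up to $j$. The two queries therefore differ by more than $3\tau_j$ in those blocks.

Next take queries obtained from different members of $\mathcal S_{j-1}$. By (20), they differ by more than $3\tau_{j-1}-2\tau_{j-1}\ge3\tau_j$ in the blocks before $j$.

This proves property 2 and shows that the $n_1\cdots n_j$ queries are distinct. Thus $\mathcal S_J$ contains $T$ distinct queries, which is a contradiction.

An algorithm that succeeds with probability greater than $1/2$ therefore needs at least
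$$
T-1=2^{(\frac12-o(1))(\log_2\log_2(1/\epsilon))^2}
$$
evaluations. ∎
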